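# Agnostic Auditing of Halfspaces with Optimally Few Negative Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

In auditing, a learner requests labels from an unlabeled pool and pays only for those that turn out negative. Sabato, Sarwate and Srebro (2013) introduced this model, analyzed thresholds and rectangles, and left halfspaces open. We determine the agnostic auditing complexity of homogeneous halfspaces under the uniform distribution on the sphere in $\mathbb R^d$, up to universal constants. Suppose that some halfspace has error at most $\eta$ and that the pool has $n\ge d/\eta^2$ points. For $2\le\kappa\le\eta^{-1/2}$, reaching error $\kappa\eta$ takes

$$\Theta\left(d\,\log\left(2+\frac{\log(1/\eta)}{\log\kappa+d^{-1}\log n}\right)\right)$$

negative labels. For constant $\kappa$ and polynomial pools this is $\Theta(d\log\min\{d,\log(1/\eta)\})$, whereas active learning needs $\Omega(d\log(1/\eta))$ labels. The lower bound holds for all randomized learners. The matching algorithm tolerates arbitrary label noise and runs in polynomial time once $\kappa$ exceeds a universal constant.

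## 1 INTRODUCTION

Active learning reduces the cost of supervision by letting the learner choose which examples are labeled (Cohn et al., 1994). Its standard test case is a homogeneous halfspace under the uniform distribution on the sphere. There, about $d\log(1/\varepsilon)$ labels are necessary and sufficient for error $\varepsilon$ (Kulkarni et al., 1993; Dasgupta et al., 2005; Balcan et al., 2007).

Counting labels is the wrong objective when the price of a query depends on its answer. In fraud detection, investigating a fraudulent transaction is useful work, while investigating an honest one is a loss. Sabato et al. (2013) modeled this by charging only for negative labels, and called the problem *auditing*. Their main question in the agnostic case was whether auditing can improve on the dependence of active learning on the noise level $\eta$. They showed that it can for thresholds and rectangles. They then asked whether distributional assumptions can yield such improvements, and named halfspaces as a class of interest.

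Two difficulties arise for halfspaces. First, a negative label is most informative where it is least expected, which is also where it is most likely to be noise. Second, positive labels are free but still carry information, so the entropy argument used in active learning no longer gives the right lower bound. We resolve both for spherical data, with the following contributions.

- **Lower bound.** We prove the bound displayed in the abstract for every learner. For constant $\kappa$, it gives $\Omega(d\log\log(1/\eta))$ even when the pool has $e^{O(d)}$ points.
- **Algorithm.** We give a matching algorithm, SAP (**S**weep **A**nd **P**robe). From $O(d/\eta)$ unlabeled points, it reaches error $O(\eta)$ in polynomial time with $O(d\log\log(1/\eta))$ negative labels. The dependence on $\eta$ is exponentially better than the label complexity of any active learner.
- **Removing the dependence on $\eta$.** With a polynomial pool, $O(d\log d)$ negative labels suffice for every $\eta$, and the factor $\log d$ is necessary. For constant $\kappa$, a budget of $O(d)$ is achievable exactly when the pool has $(1/\eta)^{\Omega(d)}$ points.

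## 2 RELATED WORKS

For **auditing**, Sabato et al. (2013) reach error $(1+\alpha)\eta$ with $O(\alpha^{-2})$ negative labels for thresholds. For rectangles with negative interior they use $O(d^2\alpha^{-2}\log(1/\alpha)\log^2(1/\eta))$. They also prove that thresholds require $\Omega(\log(1/\eta))$ negative labels if no bound on the noise is known. We therefore give $\eta$ to the learner, as their threshold algorithm does. Saettler et al. (2014) and Sabato (2018) approximate optimal policies under response-dependent costs for finite, noiseless problems.

In **active learning of halfspaces** with adversarial noise, Awasthi et al. (2017) reach error $O(\eta)$ with $\mathrm{poly}(d,\log(1/\eta))$ labels. Yan and Zhang (2017) reach error $\tilde O(\eta)$ with $\tilde O(d\log(1/\eta))$ labels. To our knowledge, label bounds of this kind were the best published guarantees for agnostic auditing of halfspaces. Diakonikolas et al. (2024) separate pools from membership queries for non-homogeneous halfspaces. Like our lower bound, theirs uses a property shared by all small subsets of a random pool.

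The closest algorithm comes from **self-directed learning** (Goldman and Sloan, 1994). Diakonikolas et al. (2023) classify $n$ noiseless uniform points with $O(d\log\log n)$ mistakes. They scan fresh batches in decreasing order of margin and apply the update of Dunagan and Vempala (2004). Our sweeps use their procedure and adapt their estimate of the progress per mistake. We add a margin cap, a batch size tied to the noise level, and an analysis under arbitrary noise.

Our final phase combines several known ideas. These are line searches for boundary points (Baum, 1991), one-sided scans (Sabato et al., 2013), $\ell_1$ decoding (Candès and Tao, 2005; Dwork et al., 2007), and learning within a band (Balcan et al., 2007; Daniely, 2015). The lower bound uses the perceptron argument (Novikoff, 1962) as a counting device, in the spirit of Zhang (2002).

## 3 PROBLEM FORMULATION

### 3.1 Halfspaces with Arbitrary Label Noise

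For $w\ne0$ let $h_w(x)=\mathrm{sign}\langle w,x\rangle$, with $\mathrm{sign}(0)=+1$. For a distribution on $S^{d-1}\times\{\pm1\}$, write $\mathrm{err}(h)=\mathbb P(h(x)\ne y)$. Let $\mathfrak D_\eta$ be the set of distributions under which $x$ is uniform and $\mathrm{err}(h_w)\le\eta$ for some $w$. Nothing else is assumed about the labels.

### 3.2 The Auditing Problem

The learner sees the points $x_1,\dots,x_n$ of an i.i.d. sample. It adaptively queries their labels, each at most once, and outputs any classifier.

**Definition 1 (Auditing complexity).** A learner has *budget* $B$ if it never receives more than $B$ negative labels. Let $B^*(d,n,\eta,\kappa)$ be the least budget of a randomized learner that, on every distribution in $\mathfrak D_\eta$, achieves error at most $\kappa\eta$ with probability at least $2/3$.

The complexity is the same for Gaussian data, or any spherically symmetric marginal with no atom at the origin. Indeed, a learner can discard the norms or attach independent ones.

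**Preliminaries and Notations.** Logarithms are natural. The letters $c,C$ denote positive universal constants that may change between lines. Throughout,

$$d\ge3,\qquad 0<\eta\le\eta_0,\qquad 2\le\kappa\le\eta^{-1/2},$$

where $\eta_0$ is a small universal constant. We write

$$D=d-1,\qquad L=\log\frac1\eta,\qquad \Phi(n)=\log\left(2+\frac{L}{\log\kappa+d^{-1}\log n}\right).$$

Two halfspaces $h_v,h_w$ disagree with probability $\angle(v,w)/\pi$.

## 4 LOWER BOUND

**Theorem 1.** *For every $n\ge1/\eta$,*
$$B^*(d,n,\eta,\kappa)\ge c\,d\,\Phi(n).$$
*This holds even if the required success probability is only $1/2$.*

By truncation and Markov's inequality, the same order is needed for the expected number of negative labels.

**Proof sketch.** We flip a positive label of margin $t$ with probability at least of order $(1+t/\eta)^{-2}$. A learner with a small budget can then make only a limited number of queries near the boundary.

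Place the target in nested cubes of sides $m_j\eta$, where $m_{j+1}=\sqrt{m_j}$. Inside a cube of level $j$, the next $D/100$ negative labels produce only about $m_j^{D/20}$ possible transcripts. Most targets therefore lie in a convex cell of large volume.

Any $\lceil D/2\rceil$ points of a random pool are quantitatively linearly independent. Hence the centroid of a large cell is far from all but about $D/2$ of the queried hyperplanes. A perceptron encoding then shows that, on average, only $e^{O(d)}$ such cells meet a cube of level $j+1$. So the learner has acquired almost no information at the next scale, and must spend another $D/100$ negative labels there. This repeats on $\Omega(\Phi(n))$ scales. Appendix A gives the complete proof. ∎

## 5 SAP ALGORITHM

SAP reads the pool as a stream and never reuses a point. If the pool runs out, it stops with an arbitrary output. It maintains a unit vector $v$ and a bound $\varepsilon$ on the angle between $v$ and the target.

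### 5.1 Sampling Rule

A **sweep** at scale $\varepsilon$ sets $q=(\varepsilon/\eta)^{1/24}$ and repeats the following step $32d$ times.

1. Read $\lceil q^5/\varepsilon\rceil$ new points, and keep those with $0<\langle v,x\rangle\le\varepsilon q/\sqrt d$.
2. Query them in decreasing order of $\langle v,x\rangle$, stopping at the first negative label.
3. If a negative point $x$ was found, replace $v$ by the normalization of $v-\langle v,x\rangle x$.

The small batch makes noisy updates rare, and the margin cap limits the harm they do.

### 5.2 Stopping Rule

After each sweep, $\varepsilon$ is replaced by $\varepsilon/q$. Sweeping stops once $\varepsilon\le R\eta$, where

$$R=\max\{R_0,\kappa,R_n\},\qquad R_n=\min\left\{\eta^{-1/2},\,(n\eta/400)^{1/(3d)}\right\},$$

and $R_0$ is a large universal constant.

### 5.3 Decision Rule

A large pool contains many points whose components orthogonal to $v$ are nearly parallel. This allows approximate line searches. Write

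$$x=\mu v+\sqrt{1-\mu^2}\,a,\qquad t=\frac{\sqrt D\,\mu}{\sqrt{1-\mu^2}},$$

where $a$ is a unit vector in $v^\perp$. For $\xi\in v^\perp$,

$$h_{v+\xi}(x)=\mathrm{sign}\big(t+\sqrt D\langle\xi,a\rangle\big).\tag{1}$$

Let $\Delta=C_1\eta$. A **probe** draws a uniform unit vector $a^\circ\in v^\perp$. For each integer $l$ with $|l|\le2R$, it reads new points until one satisfies

$$t\in(l\Delta,(l+1)\Delta]\qquad\text{and}\qquad\|a-a^\circ\|\le R^{-2}.$$

It queries the selected points in decreasing order of $t$ until the first negative label. It returns $A=\sqrt D\,a^\circ$ and the value $Y=-t$ at that point, with $Y=0$ if there is none.

**Algorithm 1 (SAP).**

1. Query $Cd$ points, let $v$ be the normalized average of $yx$, and set $\varepsilon=1/4$.
2. While $\varepsilon>R\eta$, run a sweep and replace $\varepsilon$ by $\varepsilon/q$.
3. If $R=\kappa$, output $h_v$.
4. If $R=R_n$, run $K=C_2D$ probes. Choose $\hat\xi\in v^\perp$ minimizing $\sum_k|Y_k-\langle A_k,\hat\xi\rangle|$, and replace $v$ by the normalization of $v+\hat\xi$.
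5. If $\kappa\ge\kappa_0$, output $h_v$. Otherwise output the result of Proposition 3 with $\alpha=1$.

The universal constants are chosen in this order: large integers $C_1,C_2$, then $R_0$, then $\kappa_0=\max\{R_0,24C_1\}$, and finally $\eta_0$.

## 6 UPPER BOUND

Fix a unit vector $w$ with $\mathrm{err}(h_w)\le\eta$. We analyze the algorithm on an infinite stream and bound the number of points it reads. The three propositions below are proved in Appendix B.

### 6.1 Progress of a Sweep

**Proposition 1.** *Suppose $\angle(v,w)\le\varepsilon$ and $R_0\eta\le\varepsilon\le1/4$. A sweep receives at most $32d$ negative labels and reads at most $64dq^{-19}/\eta$ points. With probability at least $1-C/q$, it ends with $\angle(v,w)\le\varepsilon/q$. The constant $C$ does not depend on $R_0$.*

### 6.2 Accuracy of the Decision Rule

**Proposition 2.** *Suppose $\angle(v,w)\le R\eta$ and $R_0\le R\le\eta^{-1/2}$. The probes in step 4 receive at most $C_2D$ negative labels. With probability at least $0.97$, they read at most $100R^{3d}/\eta$ points and $\angle(v+\hat\xi,w)\le24C_1\eta$.*

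**Proposition 3.** *Suppose $\angle(v,w)\le\kappa_0\eta$, and let $0<\alpha\le1$. Empirical risk minimization in a band around $v^\perp$, using $K'=O(d\alpha^{-2}\log(2/\alpha))$ labels, has the following guarantee. With probability at least $0.98$, it reads $O(K'/\eta)$ points and returns a halfspace of error at most $\mathrm{err}(h_w)+\alpha\eta$.*

### 6.3 Optimality

**Theorem 2 (Upper Bound).** *For $n\ge Cd/\eta$, SAP has budget $O(d\,\Phi(n\eta))$ and achieves error at most $\kappa\eta$ with probability at least $0.9$. For $\kappa\ge\kappa_0$, it runs in time polynomial in $n$. Consequently, for every $n\ge d/\eta^2$,*
$$B^*(d,n,\eta,\kappa)=\Theta\big(d\,\Phi(n)\big).$$

**Proof.** By symmetry, $\mathbb E[h_w(x)x]=\mathbb E|x_1|\,w$, where $x_1$ is one coordinate of $x$. Hölder's inequality, with $\mathbb Ex_1^2=1/d$ and $\mathbb Ex_1^4\le3/d^2$, gives $\mathbb E|x_1|\ge1/\sqrt{3d}$. By Cauchy–Schwarz, the noise changes this mean vector by at most $2\sqrt{\eta/d}$. The average in step 1 has mean squared error at most $1/(Cd)$. Hence step 1 gives $\angle(v,w)\le1/4$ with probability at least $0.99$.

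Each sweep multiplies $\log(\varepsilon/\eta)$ by $23/24$, so there are at most $\lceil24\log(L/\log R)\rceil$ sweeps. The definition of $R$ gives

$$\log R\ge c\min\{L,\ \log\kappa+d^{-1}\log(n\eta)\},$$

so their number is $O(\Phi(n\eta))$. All other steps together have budget $O(d)$.

Listed from last to first, the values of $q$ start above $R_0^{1/24}$ and grow doubly exponentially. For large $R_0$, Proposition 1 therefore shows that all sweeps succeed with probability at least $0.99$, and that they read at most $d/\eta$ points in total.

If $\angle(v,w)\le\kappa\eta$, then $\mathrm{err}(h_v)\le\eta+\kappa\eta/\pi\le\kappa\eta$. This covers step 3. Otherwise step 5 is reached with $\angle(v,w)\le\kappa_0\eta$, either by Proposition 2 or because $R=R_0$. Both outputs of step 5 then have error at most $\kappa\eta$.

On these events the probes read at most $n/4$ points and the other steps read $O(d/\eta)$, so the pool does not run out. The total failure probability is at most $0.07$. Step 4 solves a linear program, so only Proposition 3 may need superpolynomial time.

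Finally, $n\ge d/\eta^2$ implies $n\eta\ge\sqrt n$, and hence $\Phi(n\eta)\le2\Phi(n)$. Theorem 1 gives the matching lower bound. ∎

## 7 DISCUSSION ON SPECIAL CASES

**Polynomial pools.** Let $\kappa$ be constant and $n=(d/\eta)^p$ for a fixed $p\ge2$. Then
$$B^*=\Theta\big(d\log\min\{d,\log(1/\eta)\}\big).$$
In fixed dimension the cost stays bounded as $\eta\to0$, as it does for thresholds. When $d\ge\log(1/\eta)$, it is $\Theta(d\log\log(1/\eta))$.

**Very large pools.** For constant $\kappa$ and $n\ge d/\eta^2$, the cost is $\Theta(d\log L)$ whenever $n\le\exp(dL^{0.99})$. It is $O(d)$ exactly when $\log n=\Omega(dL)$.

**Factors close to one.** Ending with Proposition 3 for a general $\alpha$ gives error $(1+\alpha)\eta$ for $O(d\alpha^{-2}\log(2/\alpha))$ additional labels. So for fixed $\alpha$ and small $\eta$, the order $d\,\Phi(n)$ with $\kappa=2$ is also tight for the objective of Sabato et al. (2013).

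**Noiseless labels.** Taking $\eta=\varepsilon^2$ and $\kappa=1/\varepsilon$ shows that a noiseless halfspace can be learned to error $\varepsilon$ with $O(d)$ negative labels from $O(d/\varepsilon^2)$ points. The extra factor for polynomial pools is therefore caused by the noise.

## 8 CONCLUSIONS

We determined the agnostic auditing complexity of homogeneous halfspaces under spherical marginals, jointly in the dimension, the noise level, the approximation factor and the pool size. Free positive labels improve the dependence on the noise level exponentially, and our lower bound shows that this improvement is optimal.

Our bounds can differ for pools between $d/\eta$ and $d/\eta^2$. We have not optimized the dependence on $\alpha$ or on the confidence. Non-homogeneous halfspaces and log-concave marginals are natural next cases.

# Supplementary Material

## A LOWER BOUND

We repeatedly use the following consequence of the binomial theorem. For $0<\lambda\le1$ and $z>0$,

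$$\sum_{s\le U}\binom Ns z^s\le\lambda^{-U}(1+\lambda z)^N\le\lambda^{-U}e^{\lambda zN}.\tag{2}$$

### A.1 The Hard Instances

For $u\in[0,1)^D$ let $w_u=(1,u/\sqrt D)$. Draw $G=(G_0,G')\sim N(0,I_d)$ and put $a=G'/\sqrt D$. Independently draw $\theta\in[0,\infty]$ with

$$\mathbb P(\theta>t)=\rho(t):=\frac\eta2+\Big(1-\frac\eta2\Big)\Big(1+\frac{t_+}{\eta}\Big)^{-2},\qquad t\in\mathbb R.$$

Let $\mathcal D_u$ be the law of

$$x=G/\|G\|,\qquad y=\mathrm{sign}(g-\theta),\qquad\text{where } g=G_0+\langle a,u\rangle.$$

The variable $g=\langle w_u,G\rangle$ is a centered Gaussian with variance at least one. Hence

$$\mathrm{err}(h_{w_u})=\mathbb P(0\le g<\theta)\le\eta/4+\eta/\sqrt{2\pi}\le\eta,$$

and $\mathcal D_u\in\mathfrak D_\eta$.

We draw $u$ uniformly from $[0,\ell_0)^D$, with $\ell_0\le1$ chosen later. The *environment* consists of $(G_i,\theta_i)_{i\le n}$ and the learner's random bits. It is independent of $u$. Define the affine functions

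$$f_i(u)=\langle a_i,u\rangle+\max\{G_{i0}-\theta_i,\ -1-\|a_i\|_1\}.$$

The maximum keeps the offset finite without changing any label, so $y_i=\mathrm{sign}f_i(u)$ on the whole cube. For a fixed environment, the learner is a deterministic decision tree on these signs. A *transcript* is an initial segment of its sequence of queries and labels.

**Lemma 1.** *A learner with budget $B$ makes at most $2B/\eta$ queries in expectation. For $\tau\ge0$, the expected number of its queries with $f_i(u)\le\tau$ is at most $(1+\tau/\eta)^2B$.*

**Proof.** Condition on $u$, all $G_i$, the random bits, and the variables $\theta_i$ of earlier queries. The next query $i$ is then determined, and $\theta_i$ has its original law. Its label is negative with probability $\rho(g_i)\ge\eta/2$.

The event $f_i(u)\le\tau$ implies $\theta_i\ge g_i-\tau$. Since $\theta_i$ has no finite atoms, this has probability
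$$\rho(g_i-\tau)\le(1+\tau/\eta)^2\rho(g_i).$$
Summing over the queries proves both claims. ∎

**Lemma 2.** *For any classifier $h$, the set of $u\in[0,1)^D$ for which $h$ has error at most $\kappa\eta$ under $\mathcal D_u$ has volume at most $(104\kappa\eta)^D$.*

**Proof.** For such $u$, the classifiers $h$ and $h_{w_u}$ disagree with probability at most $2\kappa\eta$. Any two such parameters thus satisfy $\angle(w_u,w_{u'})\le4\pi\kappa\eta$. On the other hand,

$$\sin\angle(w_u,w_{u'})=\frac{\|w_u\wedge w_{u'}\|}{\|w_u\|\|w_{u'}\|}\ge\frac{\|u-u'\|}{2\sqrt D}.$$

So the set lies in a ball of radius $8\pi\kappa\eta\sqrt D$. A ball of radius $r\sqrt D$ has volume at most $(\sqrt{2\pi e}\,r)^D$. ∎

**Lemma 3.** *For every $n$, success with probability $1/2$ requires $B>D/100$.*

**Proof.** Take $\ell_0=1$ and suppose $B\le D/100$. By Lemma 1, the learner makes more than $D/\eta^2$ queries with probability at most $\eta$.

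Fix the environment. A complete transcript is determined by the positions of its negative labels. By (2) with $\lambda=\eta^2$, at most $\eta^{-2B}e^D$ complete transcripts have length at most $D/\eta^2$. Each determines one output. By Lemma 2 and $\kappa\le\eta^{-1/2}$, the success probability is at most

$$\eta+\big(104e\,\eta^{1/2-1/50}\big)^D<1/2.\qquad∎$$

### A.2 Geometry of the Pool

Let $k=\lceil D/2\rceil$ and $\Gamma=3(200n)^{4/D}$. For $I\subseteq[n]$, let $V_I$ be the square root of the Gram determinant of $(a_i)_{i\in I}$. Call the environment *generic* if $\|a_i\|\le\Gamma$ for all $i$, and $V_I\ge\Gamma^{-k}$ whenever $|I|=k$.

**Lemma 4.** *The environment is generic with probability at least $0.98$.*

**Proof.** We have $\mathbb E\|a_i\|^{2D}=\prod_{l<D}(1+2l/D)\le3^D$. So the first condition fails with probability at most $n3^D\Gamma^{-2D}\le0.01$.

By Gram–Schmidt, $V_I$ is a product of $k$ independent variables $\chi_\nu/\sqrt D$, each with $\nu\ge D/2$. The Chernoff bound gives $\mathbb P(\chi_\nu\le t\sqrt\nu)\le(\sqrt e\,t)^\nu$. Integrating this with $p=D/4\le\nu/2$ yields

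$$\mathbb E(\chi_\nu/\sqrt D)^{-p}\le(2e)^{p/2}\frac{\nu}{\nu-p}\le2\cdot3^p.$$

Markov's inequality gives $\mathbb P(V_I<\Gamma^{-k})\le(2(3/\Gamma)^p)^k=(100n)^{-k}$. There are at most $n^k$ sets $I$. ∎

For the next two lemmas, fix a generic environment.

**Lemma 5.** *Let $Q\subseteq[0,1)^D$ be a cube of side $\ell$, and let $m\ge(20\Gamma)^{40}$. Let $P\subseteq Q$ be the convex set of parameters consistent with a transcript. If $\mathrm{vol}(P)\ge m^{-D/10}\ell^D$, then its centroid $\bar u$ satisfies $|f_i(\bar u)|<\ell m^{-1/4}$ for fewer than $k$ queries of the transcript.*

**Proof.** Put $s=\ell m^{-1/4}$, and suppose that a set $I$ of $k$ such queries exists. Each $y_if_i$ is affine and nonnegative on $P$, with mean below $s$. By Markov's inequality, the map $u\mapsto(y_if_i(u))_{i\in I}$ sends at least half of $P$ into the simplex

$$\Sigma=\Big\{z\ge0:\ \sum_iz_i\le2ks\Big\},\qquad\mathrm{vol}(\Sigma)=\frac{(2ks)^k}{k!}\le(2es)^k.$$

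The uniform density on $Q$ is at most $(\sqrt{2\pi}e^{1/8})^D\le3^D$ times the Gaussian density with the same center and covariance $\ell^2I_D$. Under that Gaussian, $(y_if_i)_{i\in I}$ has density at most $(2\pi)^{-k/2}\ell^{-k}/V_I$. Since $k\ge D/2$,

$$\frac{\mathrm{vol}(P)}{\ell^D}\le2\cdot3^D(3\Gamma m^{-1/4})^k\le2(27\Gamma)^{D/2}m^{-D/8}<m^{-D/10}.$$

This is a contradiction. ∎

**Lemma 6.** *Let $Q\subseteq[0,1)^D$ be a cube of side $\ell$, and let $\tau\ge\Gamma\ell\sqrt{3L}$. There are a deterministic decoder and a set of at most $e^{2D}$ advice strings with the following property. Take any $v\in Q$ and any transcript of length at most $D/\eta^2$ consistent with $v$. For some advice string, the decoder processes the queries in order, and at each one either outputs the correct label or asks for it. It asks only when $|f_i(v)|\le2\tau$.*

**Proof.** The decoder maintains a vector $z$, initially the center of $Q$. The advice flags a query $i$ if $|\langle a_i,v-z\rangle|>\tau$ at that moment. For a flagged query, it also supplies the label and the sign $\sigma$ of $\langle a_i,v-z\rangle$. The decoder then sets

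$$z\leftarrow z+\sigma\tau a_i/\Gamma^2.$$

This lowers $\|v-z\|^2$ by at least $\tau^2/\Gamma^2$. Initially $\|v-z\|^2\le D\ell^2$, so at most $U=D/(3L)$ queries are flagged. Each flag carries two bits. By (2) with $\lambda=\eta^2/4$, the number of advice strings is at most $(4/\eta^2)^Ue^D\le e^{2D}$.

At an unflagged query, $|f_i(v)-f_i(z)|\le\tau$. If $|f_i(z)|>\tau$, the decoder outputs $\mathrm{sign}f_i(z)$, which is correct. Otherwise it asks, and in that case $|f_i(v)|\le2\tau$. ∎

Earlier labels determine the learner's next query. The advice and the answers to the decoder's requests therefore suffice to replay the transcript.

### A.3 Proof of Theorem 1

Let $H=\log\kappa+d^{-1}\log n$ and $X=L/H$, so that $\Phi(n)=\log(2+X)$. If $X$ is below a universal constant, Lemma 3 proves the theorem. Assume from now on that $X$ is large. Since $n\ge1/\eta$, we have $d\ge X$, and so $b:=\lfloor D/100\rfloor\ge D/200$.

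**Scales.** Let $m_0$ be the largest number of the form $2^{2^i}$, with $i$ an integer, that is at most $1/\eta$. Then $m_0>\eta^{-1/2}$. Put

$$m_{j+1}=\sqrt{m_j},\qquad\ell_j=\eta m_j,\qquad m_*=(C_*\Gamma\kappa L)^{40},$$

where $C_*$ is a large universal constant. Let $J$ be the largest index with $m_J\ge m_*$.

We have $\log m_*\le C(H+\log L)$. Since $X\le L/\log2$,

$$\frac{\log m_0}{\log m_*}\ge c\min\Big\{X,\frac L{\log L}\Big\}\ge c\sqrt X.$$

Thus $J$ exists and $c\,\Phi(n)\le J\le2L$. It suffices to show that a learner with budget $B<Jb$ succeeds with probability below $1/2$.

For $0\le j\le J$, partition $[0,\ell_0)^D$ into $N_j$ half-open cubes of side $\ell_j$. These partitions are nested, because $\ell_j/\ell_{j+1}$ is an integer. Let $Q_j(u)$ be the level-$j$ cube containing $u$.

Let $T_j(u)$ be the transcript through the $(jb)$-th negative label, or the complete transcript if there are fewer negative labels. Then $T_0$ is empty and $T_J$ is complete. Anyone replaying the run can recognize where $T_j$ ends.

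**Typical targets.** Call $u$ *typical* for an environment if its complete run has

- at most $D/\eta^2$ queries, and
- at most $Dm_j^5$ queries with $f_i(u)\le2m_j\ell_j$, for each $j<J$.

We have $B\le JD$ and $(1+2m_j\ell_j/\eta)^2\le9m_j^4$. By Lemma 1, the target fails to be typical with probability at most

$$2J\eta+\sum_{j<J}9J/m_j\le0.02.$$

**Induction over scales.** Fix a generic environment. We construct sets $W_0\supseteq\dots\supseteq W_J$ such that

$$\#\{(Q_j(u),T_j(u)):u\in W_j\}\le e^{5D}N_j,\tag{3}$$

$$\mathbb P_u(W_j\setminus W_{j+1})\le\big(e^8m_j^{-1/20}\big)^D.\tag{4}$$

Let $W_0$ be the set of typical targets, for which (3) is immediate. Suppose that $W_j$ has been constructed, with $j<J$.

*Step 1: extend the transcript.* Fix a pair $(Q,T)$ counted in (3), and apply Lemma 6 to $Q$ with $\tau=m_j\ell_j$. For $u\in W_j$ with this pair, $T_{j+1}(u)$ is determined by the advice and by the answers requested after $T$ ends.

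Since $u$ is typical, there are at most $Dm_j^5$ such answers. At most $b$ of them are negative. By (2) with $\lambda=m_j^{-5}$, the positions of the negative answers can be chosen in at most $e^Dm_j^{5b}$ ways. As $5b\le D/20$,

$$\#\{(Q_j(u),T_{j+1}(u)):u\in W_j\}\le e^{8D}m_j^{D/20}N_j.\tag{5}$$

*Step 2: discard small cells.* Each pair $(Q,T)$ counted in (5) defines a convex cell $P=\{v\in Q:T_{j+1}(v)=T\}$. Call it *large* if $\mathrm{vol}(P)\ge m_j^{-D/10}\ell_j^D$. Let $W_{j+1}$ be the part of $W_j$ that lies in large cells. The initial cube has volume $N_j\ell_j^D$, so (5) implies (4).

*Step 3: refine the cubes.* For a large cell $P$ with centroid $\bar u$, let $P'=(P+\bar u)/2\subseteq P$. Put $s=\ell_jm_j^{-1/4}$. Every $v\in P'$ satisfies $y_if_i(v)\ge y_if_i(\bar u)/2$ at each query of the transcript. By Lemma 5, fewer than $k$ of these queries have $|f_i(v)|<s/2$.

Fix a level-$(j+1)$ cube $Q'$. Apply Lemma 6 to $Q'$ with $\tau=s/5$. This is allowed because

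$$\tau/\ell_{j+1}=m_j^{1/4}/5\ge\Gamma\sqrt{3L}.$$

Suppose that $P'$ meets $Q'$ at a point $v$. The transcript of $P$ is consistent with $v$. It has length at most $D/\eta^2$, because a typical target produces it. It is therefore determined by an advice string and fewer than $k$ answers. The cube containing $P$ is the parent of $Q'$. Hence $Q'$ meets at most $e^{2D}2^k\le e^{3D}$ of the sets $P'$.

The preimage of a level-$(j+1)$ cube under $v\mapsto(v+\bar u)/2$ is a cube of twice the side, which meets at most $3^D$ cubes of that level. So $P$ meets at most $3^D$ times as many such cubes as $P'$ does. Summing over the large cells gives

$$\#\{(Q_{j+1}(u),T_{j+1}(u)):u\in W_{j+1}\}\le3^De^{3D}N_{j+1}\le e^{5D}N_{j+1}.$$

This completes the induction.

**Conclusion.** The transcript $T_J$ determines the output. By (3) and Lemma 2, the targets in $W_J$ on which the learner succeeds have probability at most

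$$\frac{e^{5D}N_J(104\kappa\eta)^D}{N_J\ell_J^D}=\Big(\frac{104e^5\kappa}{m_J}\Big)^D\le0.01.$$

For large $C_*$, the bounds in (4) sum to at most $0.01$. Adding the probabilities of a non-generic environment and of an atypical target, the average success probability is at most $0.06$. Some $\mathcal D_u$ therefore has success probability below $1/2$. ∎

## B PROOFS OF SECTION 6

Call an example *noisy* if $y\ne h_w(x)$. This has probability at most $\eta$.

### B.1 Proof of Proposition 1

Each step receives at most one negative label. It reads $N=\lceil q^5/\varepsilon\rceil\le2q^{-19}/\eta$ points. This gives the resource bounds.

For the accuracy bound, note that $q\ge R_0^{1/24}$ is large. At a given step write $\varphi=\angle(v,w)$ and $w=v\cos\varphi+v_\perp\sin\varphi$, where $v_\perp$ is a unit vector orthogonal to $v$. For a point $x$, put $\mu=\langle v,x\rangle$ and $g=\langle w,x\rangle$. Let $\Lambda=\varepsilon q/\sqrt d$.

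**One update.** Let $v'$ be the updated vector and $\varphi'=\angle(v',w)$. The vectors $v',x$ are orthonormal and their span contains $v$. Hence $\cos^2\varphi'+g^2\ge\cos^2\varphi$, that is,

$$\sin^2\varphi'\le\sin^2\varphi+g^2.\tag{6}$$

If the update point is not noisy, then $g<0<\mu$. So $\langle v-\mu x,w\rangle\ge\cos\varphi$, while $\|v-\mu x\|^2=1-\mu^2$. For $\varphi<\pi/2$, this gives $\varphi'\le\varphi$ and

$$\tan^2\varphi'\le\frac{\sin^2\varphi-\mu^2}{\cos^2\varphi}.\tag{7}$$

**Noisy updates.** Let $Z=g^2$ if the step starts with $\varphi\le2\varepsilon$ and updates on a noisy point. Let $Z=0$ otherwise.

The density of $\mu$ is at most $\sqrt d$, so the band $\{0<\mu\le\Lambda\}$ has probability at most $\varepsilon q$. In this band, $\varphi\le2\varepsilon$ implies $|g|\le\Lambda+2\varepsilon|\langle v_\perp,x\rangle|$. Also $\mathbb E[\langle v_\perp,x\rangle^4\mid\mu]\le3/(d^2-1)$. Thus $\mathbb E[g^4\mid\mu]\le C\Lambda^4$ in the band.

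Bound $Z$ by the sum of $g^2$ over all noisy points of the batch that lie in the band. By Cauchy–Schwarz and $\eta=\varepsilon q^{-24}$,

$$\mathbb EZ\le CN\Lambda^2\sqrt{\eta\,\varepsilon q}\le C\varepsilon^2q^{-9/2}/d.$$

So with probability at least $1-C/q$, the sum over all $32d$ steps satisfies

$$\sum Z\le\frac{\varepsilon^2}{16q^2}.\tag{8}$$

On this event, $\varphi\le2\varepsilon$ throughout the sweep, by induction. Indeed, (6)–(8) give $\sin^2\varphi'\le17\varepsilon^2/16$. The new angle is acute, because a noisy update has $\cos\varphi-\mu g\ge\cos(1/2)-\varepsilon/4>0$. Hence $\varphi'\le(\pi/2)\sin\varphi'\le2\varepsilon$.

**Successful steps.** Suppose $\varepsilon/(4q)\le\varphi\le2\varepsilon$. Write the projection of a uniform point onto $\mathrm{span}(v,v_\perp)$ as $r(v\sin\psi-v_\perp\cos\psi)$. Then $\mu=r\sin\psi$ and $g=r\sin(\psi-\varphi)$. The angle $\psi$ is uniform and independent of $r$, and $\mathbb P(r^2\ge s)=(1-s)^{(d-2)/2}$.

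Let $\zeta=q^{-2/(d-2)}\ge q^{-2}$. Call $x$ a *witness* if

$$1-\zeta\le r^2\le1-\zeta^2\qquad\text{and}\qquad(1-\zeta/2)\varphi\le\psi<\varphi.$$

This has probability $(q^{-1}-q^{-2})\zeta\varphi/(4\pi)\ge c\varepsilon q^{-4}$. A witness has $g<0$. It lies in the band, since

$$0<\mu\le2\varepsilon\sqrt{1-\zeta^2}\le2\varepsilon\sqrt{\frac{4\log q}{d-2}}\le\Lambda.$$

By concavity of the sine, a witness also satisfies

$$1-\frac{\mu^2}{\sin^2\varphi}\le1-(1-\zeta)(1-\zeta/2)^2\le\zeta^{1/8}.\tag{9}$$

For the last inequality, the middle expression is at most $2\zeta\le\sqrt\zeta$ when $\zeta\le1/4$. When $\zeta\ge1/4$, it is at most $1-(1-\zeta)/4\le1-\frac18\log(1/\zeta)\le\zeta^{1/8}$.

Call the step *successful* if its batch contains a witness and no noisy point. Given the past, this fails with probability at most $e^{-cq}+N\eta\le C/q$. In a successful step, the first negative point has margin $\mu$ at least that of the witness. By (7) and (9), $\log\tan^2\varphi$ then decreases by at least $(\log q)/(4d)$.

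By Markov's inequality, with probability at least $1-C/q$, at most $16d$ steps start with $\varphi\in[\varepsilon/(4q),2\varepsilon]$ and are unsuccessful.

**Conclusion.** Assume this event and (8). Suppose that $\varphi\ge\varepsilon/(4q)$ throughout the sweep. Then there are at least $16d$ successful steps, and they lower $\log\tan^2\varphi$ by at least $4\log q$ in total.

On this range of angles, the derivative of $\log\tan^2\varphi$ with respect to $\sin^2\varphi$ is $4/\sin^2(2\varphi)\le4\pi^2q^2/\varepsilon^2$. By (6) and (8), the noisy updates raise $\log\tan^2\varphi$ by less than $3$ in total. The net decrease is thus at least $4\log q-3$. But it is at most $2\log(8q)$, because the sweep starts with $\tan\varphi\le2\varepsilon$. This is impossible for large $q$.

So $\varphi<\varepsilon/(4q)$ at some moment. By (6)–(8), the final angle has $\sin^2\varphi\le\varepsilon^2/(8q^2)$, and hence $\varphi\le\varepsilon/q$. ∎

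### B.2 Proof of Proposition 2

Write $w$ as a positive multiple of $v+\xi$, where $\xi\perp v$ and $\|\xi\|=\tan\angle(v,w)\le2R\eta$. In the coordinates of Section 5.3, $a$ is uniform and independent of $t$. The variable $t$ has Student's distribution with $D$ degrees of freedom. Its density is at most $1/2$ everywhere and at least $1/8$ on $[-1,1]$. All intervals used by a probe lie in $[-1,1]$, since $3R\Delta\le3C_1\sqrt\eta\le1$. There are at most $5R$ of them.

**One probe.** Let $t^*=-\langle A,\xi\rangle$. Call the probe *good* if the following three conditions hold.

1. $|t^*|\le R\Delta$. Since $\mathbb E(t^*)^2=\|\xi\|^2$, this fails with probability at most $4/C_1^2$.
2. Every selected point has $\sqrt D|\langle\xi,a-a^\circ\rangle|\le\Delta$. The vector $a-a^\circ$ is rotation invariant in $v^\perp$ and has norm at most $R^{-2}$. So this fails with probability at most $5R\|\xi\|^2R^{-4}/\Delta^2\le20/C_1^2$.
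3. No selected point is noisy. The caps around all $a^\circ$ have equal mass, and the relation $\|a-a^\circ\|\le R^{-2}$ is symmetric. Hence, averaged over $a^\circ$, the example selected for an interval follows the data distribution conditioned on that interval. The intervals are disjoint and each has mass at least $\Delta/8$. So this fails with probability at most $8\eta/\Delta=8/C_1$.

By (1), in a good probe the selected points with $t\ge t^*+\Delta$ are positive, and those with $t<t^*-\Delta$ are negative. One of the probe's intervals lies inside $[t^*-3\Delta,t^*-\Delta)$. Therefore

$$|Y-\langle A,\xi\rangle|\le3\Delta.\tag{10}$$

For large $C_1$, Markov's inequality shows that, with probability at least $0.99$, the set $S$ of probes that are not good has $|S|\le K/128$.

**Regression.** Let $F$ be 1-Lipschitz with $F(0)=0$, and let $\sigma_k$ be independent random signs. Symmetrization and the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12) give

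$$\mathbb E\sup_{z}\Big|\frac1K\sum_kF(\langle A_k,z\rangle)-\mathbb EF(\langle A,z\rangle)\Big|\le\frac4K\,\mathbb E\Big\|\sum_k\sigma_kA_k\Big\|\le4\sqrt{D/K},$$

where $z$ ranges over unit vectors in $v^\perp$. Apply this to $F(s)=|s|$ and $F(s)=(|s|-8)_+$. For large $C_2$, both suprema are at most $1/32$ with probability at least $0.99$.

The variable $\langle A,z\rangle$ has second moment $1$ and fourth moment at most $3$. Hence $\mathbb E|\langle A,z\rangle|\ge1/\sqrt3$ and $\mathbb E(|\langle A,z\rangle|-8)_+\le1/32$. So for all unit $z\in v^\perp$,

$$\sum_k|\langle A_k,z\rangle|\ge\frac K2,\qquad\sum_{k\in S}|\langle A_k,z\rangle|\le8|S|+\frac K{16}\le\frac K8.$$

Put $r=\hat\xi-\xi$. The optimality of $\hat\xi$, the triangle inequality and (10) give

$$0\ge\sum_{k\notin S}\big(|\langle A_k,r\rangle|-6\Delta\big)-\sum_{k\in S}|\langle A_k,r\rangle|\ge\frac K4\|r\|-6K\Delta.$$

Thus $\|r\|\le24\Delta$. Radial projection from $v+v^\perp$ to the sphere does not increase lengths, so $\angle(v+\hat\xi,w)\le24C_1\eta$.

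**Resources.** Each probe receives at most one negative label. The unit sphere of $v^\perp$ is covered by $(3R^2)^D$ caps of Euclidean radius $R^{-2}$, so each such cap has mass at least $(3R^2)^{-D}$. For $R\ge R_0$, the expected number of points read is at most

$$K\cdot5R\cdot(3R^2)^D\cdot8/\Delta\le R^{3d}/\eta.$$

Markov's inequality completes the proof. ∎

### B.3 Proof of Proposition 3

Put $\varepsilon=\kappa_0\eta$. The class $\mathcal H=\{h_{v+\xi}:\xi\perp v,\ \|\xi\|\le2\varepsilon\}$ contains $h_w$ and has VC dimension at most $d$. Consider the band $\{|t|\le\lambda\varepsilon\}$, where $\lambda=C\sqrt{\log(2/\alpha)}$. Its mass lies between $c\eta$ and $\lambda\varepsilon$.

By (1), $h_{v+\xi}$ differs from $h_v$ only where $|t|\le\sqrt D|\langle\xi,a\rangle|$. The density of $|t|$ is at most one, and the spherical cap bound gives $\mathbb P(\sqrt D|\langle\xi,a\rangle|>s)\le2e^{-s^2/(8\varepsilon^2)}$. So outside the band, each member of $\mathcal H$ disagrees with $h_v$ on a set of mass at most

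$$\int_{\lambda\varepsilon}^\infty2e^{-s^2/(8\varepsilon^2)}\,ds\le C\varepsilon e^{-\lambda^2/8}\le\alpha\eta/4.$$

Query $K'$ new points from the band, and let $\hat h$ minimize the empirical error over $\mathcal H$. By the VC bound (Shalev-Shwartz and Ben-David, 2014, Theorem 6.8), with probability at least $0.99$, the conditional error of $\hat h$ in the band exceeds that of $h_w$ by at most $C\sqrt{d/K'}$. Taking $K'=\lceil Cd\lambda^2/\alpha^2\rceil$ gives

$$\mathrm{err}(\hat h)-\mathrm{err}(h_w)\le C\lambda\varepsilon\sqrt{d/K'}+\alpha\eta/2\le\alpha\eta.$$

By Markov's inequality, $O(K'/\eta)$ points are read with probability at least $0.99$. ∎
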